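# Low-Resistance Partitions and the Optimality of the Influence Factor on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

When the rewards of a multi-armed bandit are smooth on a similarity graph, a good arm can often be found without playing most of the arms. Thaker, Malu, Rao and Dasarathy bounded the cost of this search through an *influence factor*, optimized over all subgraphs, and showed near-optimality for certain unions of cliques. We prove that their complexity measure is optimal on every weighted graph and at every instance, up to polylogarithmic factors in the sample size and the smoothness parameter. For satisficing, there is also an unavoidable additive term.

The proof rests on a new theorem about electrical networks. If every vertex has effective resistance at most $r$ to some set of $k$ vertices, then the graph splits into at most $(1+\eta)k$ disjoint induced subgraphs, each of internal resistance diameter at most $r\,\mathrm{polylog}(n)/\eta$. Such a partition can be found in polynomial time, and the power of $1/\eta$ is optimal.

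## 1 Introduction

Pure exploration asks for the best arm of a bandit (*maximizing*) or for a nearly best arm (*satisficing*). Without side information, the cost grows linearly with the number of arms. A similarity graph can reduce it, and the basic question is which property of the graph determines the saving.

Thaker et al. [1] proposed a combinatorial answer. One deletes edges so that the graph falls into components. Arms whose gaps are large compared with the resistances inside their component are then paid for only once per component. The resulting bound is minimized over all choices of deleted edges.

It is far from clear that this answer is right beyond cliques. Small effective resistance comes from many paths acting in parallel. The paths that serve different arms overlap, and a partition must give each vertex to a single component. Every partition might therefore destroy most of the information in the graph. We show that this never happens.

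**Our Contributions:**

**(a)** We prove that every weighted graph can be partitioned into internally low-resistance clusters, using nearly as few clusters as its resistance metric allows (Section 4).

**(b)** We deduce a polynomial-time bicriteria approximation for partitioning a graph into $k$ induced subgraphs of least resistance diameter (Section 4).

**(c)** We show that the complexity measure of [1] is a lower bound for best-arm identification on all graphs and instances, with polylogarithmic slack in the smoothness (Section 5). A standard elimination scheme gives the corresponding upper bound (Section 3).

**(d)** We treat satisficing in the same way. Its worst-case cost is governed by the number of clusters in an optimal partition (Section 6).

### 1.1 Related Work

Kocák and Garivier [2] determine the cost of best-arm identification on graphs as the error probability tends to zero. Their answer is the value of a max–min program, and their algorithm first plays every arm. The explicit lower bounds in [1, 3] use graphs built from cliques. For general kernels, there are design-based upper bounds [4] and worst-case regret lower bounds [5]. Instance-dependent bounds through packings of near-optimal sets appear in [6, 7, 8], and resistance covers were used for online prediction in [9]. None of these works relates the full graph to its best disconnected subgraph.

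The closest decomposition theorem is due to Alev, Anari, Lau and Oveis Gharan [10]. They delete a small fraction of the edge weight and obtain induced subgraphs whose resistance diameter is controlled by the inverse average degree. Kapralov et al. [11] give a variant for graphs of large minimum degree. Other resistance decompositions serve spanning-tree sampling [12] and Eulerian sparsification [13, 14]. These guarantees are expressed through degrees, edge weights or cut edges. To our knowledge, none compares the number of parts with the optimum at a prescribed resistance scale.

Our proof borrows the support penalty of Alt and Caffarelli [15], De Giorgi's level-set iteration [16], and the classical ground-state identity. It also uses recursive sparse cuts [17] and the idea of logarithmically many classes of separated clusters [18].

## 2 Problem Setup and Notation

The arms are the vertices $V=[n]$ of a graph $G$ with symmetric weights $c_{uv}\ge0$. We write $\ell=\log_2(2n)$. The letter $C$ denotes absolute constants that may change between occurrences.

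For $X\subseteq V$, $v\in X$ and $A\subseteq X$, define
$$
\mathcal E_X(f)=\sum_{\{u,w\}\subseteq X}c_{uw}(f_u-f_w)^2,\qquad
R_X(v,A)=\sup\{f_v^2:\ f|_A=0,\ \mathcal E_X(f)\le1\}.
$$
Thus $R_X$ is the effective resistance in the induced subgraph $G[X]$. We omit the subscript when $X=V$. The **strong diameter** of $X$ is $\max_{u,v\in X}R_X(u,v)$.

A play of arm $i$ returns an independent $N(\mu_i,\sigma^2)$ reward. The upper bounds need only sub-Gaussian tails. For $\epsilon>0$, the vector $\mu$ is **$\epsilon$-smooth** if $\mathcal E(\mu)\le\epsilon^2$. Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$.

Fix a tolerance $\zeta\ge0$ and $\delta\in(0,1/10]$. An algorithm is **$\delta$-correct at smoothness $\epsilon$** if, for every $\epsilon$-smooth $\mu$, it returns an arm with $\Delta_i>\zeta$ with probability at most $\delta$. Its number of plays is $\tau$.

If $\zeta>0$, let $\Delta_0=\zeta$. If $\zeta=0$, we evaluate sample complexity at instances with $n\ge2$ and a unique best arm, and $\Delta_0$ is the least positive gap. In both cases, put $\bar\Delta_i=\max(\Delta_i,\Delta_0)$.

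**Definition 2.1 (Influence complexity, after [1]).** Let $D$ be a spanning subgraph of $G$. The influence factor $\mathfrak I(i,D)$ is the reciprocal of the largest resistance in $D$ from $i$ to a vertex of its component. It is zero if $i$ is isolated. The *competitive* arms are $\mathcal H_D=\{i:\bar\Delta_i^2\,\mathfrak I(i,D)<\epsilon^2\}$. Define
$$
\mathsf H_\epsilon(\mu)=\min_D\sum_{P}\Big[\sum_{i\in P\cap\mathcal H_D}\bar\Delta_i^{-2}+\max_{i\in P\setminus\mathcal H_D}\bar\Delta_i^{-2}\Big],
$$
where $P$ ranges over the components of $D$ and an empty maximum is zero.

This is the quantity in Theorems 4.4 and 6.2 of [1], with constants and logarithms removed from its value and its threshold. To compare them, rescale the weights so that $\epsilon=\sigma$ and take their regularization parameter to be one.

We answer two questions.

***P1 (Partitioning):*** *If few vertices suffice to cover $G$ in resistance, can $G$ be cut into comparably few parts of small strong diameter?*

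***P2 (Optimality):*** *Does every correct algorithm need about $\sigma^2\mathsf H_\epsilon(\mu)$ plays?*

## 3 An Elimination Algorithm

We first record an upper bound, so that our conclusions do not depend on the analysis in [1]. The algorithm is phased elimination [19] on metric nets, in the spirit of [7].

All arms start active. In phase $k=1,2,\dots$, set $e_k=\sigma2^{-k}$ and do the following.

1. Choose a maximal set of active arms in which distinct arms satisfy $\epsilon^2R(i,j)>e_k^2$.
2. Play each chosen arm $\lceil2\cdot4^k\log(4nk^2/\delta)\rceil$ times.
3. Estimate each active arm $i$ by this phase's sample mean at a chosen arm $j$ with $\epsilon^2R(i,j)\le e_k^2$.
4. Remove the arms whose estimate is more than $4e_k$ below the largest estimate.
5. If one arm remains or $8e_k\le\zeta$, return an active arm.

**Proposition 3.1.** *This algorithm is $\delta$-correct at smoothness $\epsilon$. If $\mu$ is $\epsilon$-smooth and all $\bar\Delta_i\le\sigma$, then with probability at least $1-\delta$,*
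$$
\tau\le C\sigma^2\,\mathsf H_{16\epsilon}(\mu)\,\log\frac{n\log(e\sigma/\Delta_0)}{\delta}.
$$

## 4 Partitions of Small Resistance Diameter

### 4.1 The Partition Theorem

**Theorem 4.1 (Resistance partition).** *Let $G$ be any weighted graph on $n$ vertices. Suppose that $S\subseteq V$ and $r>0$ satisfy $R(v,S)\le r$ for all $v$. For every $\eta\in(0,1/2]$, there is a partition of $V$ into at most $(1+\eta)|S|$ parts, each of strong diameter at most $Cr\ell^{14}/\eta$.*

*For rational input, such a partition can be found in polynomial time, with $\ell^{18}$ in place of $\ell^{14}$.*

The converse is immediate: from a partition of strong diameter at most $r$, choose one vertex per part to obtain such a set $S$. The hypothesis is weaker than a covering by resistance balls, since current may flow to all of $S$ at once.

**Remark 4.2.** For shortest-path distance, Voronoi cells give exactly $|S|$ parts. For resistance, extra parts are necessary. Give every edge of $K_{2,m}$ weight $2/m$, and let $S$ omit one vertex of the side of size two. Then $R(v,S)\le1$ for all $v$. Any connected part with two or more vertices contains a vertex of weighted degree $4/m$, so its strong diameter is at least $m/4$. Taking $\eta=1/(m+2)$ shows that the power of $1/\eta$ cannot be lowered.

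**Corollary 4.3 (Resistance clustering).** *Suppose $V$ has a partition into $k$ parts of strong diameter at most $r$. Given $k$ and $\eta$, one can find in polynomial time a partition into at most $(1+\eta)k$ parts of strong diameter at most $Cr\ell^{18}/\eta$.*

### 4.2 Cutting Along a Harmonic Function

A natural way to split a network is to threshold a voltage. This can fail badly. A weak edge may lift a vertex just above the threshold while all its strong edges lead below it. Our main tool shows that a good cut always exists *between* two level sets.

**Lemma 4.4 (Cutting lemma).** *Let $A\subseteq Z\subseteq V$, with $R(v,Z)\le r$ for all $v$. Let $h_v$ be the probability that the random walk from $v$ first meets $Z$ in $A$. For $\alpha\in(0,1/2]$, put $N=\max(3,n,r\bar c,1/\alpha)$, where $\bar c$ is the total edge weight. There is a set $X$ such that*
$$
\{h\ge2\alpha\}\subseteq X\subseteq\{h>\alpha\},\qquad
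R_X(v,A)\le Cr\alpha^{-2}\log^3N\quad\text{for every }v\in X.
$$

**Corollary 4.5 (Two groups of terminals).** *If $R(v,S)\le r$ for all $v$ and $S=S^0\sqcup S^1$, there is a partition $V=V^0\sqcup V^1$ with $S^b\subseteq V^b$ and $R_{V^b}(v,S^b)\le Cr\ell^4$ for all $v\in V^b$.*

Applying this corollary recursively would multiply the losses. We instead create the parts in $O(\ell)$ generations and enlarge them by applying Lemma 4.4 in the *original* graph, so that the losses add. A few extra terminals keep the parts of each generation apart.

## 5 Lower Bounds

Put $\Lambda=C_0\ell^9$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 5.1 (Maximizing).** *Let $\zeta=0$. For every weighted graph, every $\epsilon$-smooth $\mu$ with a unique best arm, and every algorithm that is $\delta$-correct at smoothness $\Lambda\epsilon$,*
$$
\mathbb E_\mu\tau\ \ge\ \frac{\sigma^2}{C}\,\mathsf H_\epsilon(\mu)\log\frac1\delta .
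$$

**Remark 5.2.** The algorithm may be tailored to $\mu$ and may use every edge of $G$. The proof converts its expected numbers of plays into a subgraph $D$ of comparable cost. Together with Proposition 3.1, this answers P2.

## 6 $\zeta$-best-arm identification

**Theorem 6.1 (Satisficing).** *Let $\zeta>0$. For every weighted graph, every $\epsilon$-smooth $\mu$, and every algorithm that is $\delta$-correct at smoothness $\Lambda\epsilon$,*
$$
\mathbb E_\mu\tau\ \ge\ \sigma^2\Big(\frac{\mathsf H_\epsilon(\mu)}{C}-\frac1{\zeta^2}\Big)\log\frac1\delta .
$$

The subtracted term is needed, because a sufficiently tight cluster requires no plays. Some slack in the smoothness is also needed. On a star with unit weights and $\zeta=\epsilon$, the center is always a correct answer, although $\mathsf H_\epsilon(0)\ge(n-1)/\zeta^2$.

Let $k(r)$ be the least number of parts in a partition of strong diameter at most $r$. Let $T^*$ be the minimax expected sample size over $\epsilon$-smooth instances, among algorithms that are $\delta$-correct at smoothness $\epsilon$.

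**Corollary 6.2.** *For every weighted graph and $0<\zeta\le\sigma$,*
$$
\frac1C\,k\Big(\frac{2\Lambda^2\zeta^2}{\epsilon^2}\Big)-1\ \le\ \frac{\zeta^2\,T^*}{\sigma^2\log(1/\delta)}\ \le\ C\,k\Big(\frac{\zeta^2}{4\epsilon^2}\Big).
$$

## 7 Discussion and Broader Impacts

Up to polylogarithmic factors in the smoothness, the benefit of a similarity graph for pure exploration is already present in a suitable union of disjoint clusters. This justifies the minimization over subgraphs introduced in [1].

**Future Work and Limitations.** The exponents of $\ell$ are large and have not been optimized. We do not know whether any logarithm is necessary in Theorem 4.1, or whether $\Lambda$ can be a constant. The smoothness bound is assumed known.

**Potential Negative Social Impacts.** The results are theoretical. In applications, an inaccurate similarity graph can cause a whole group of options to be discarded untested.

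## References

[1] P. K. Thaker, M. Malu, N. Rao, G. Dasarathy. Maximizing and satisficing in multi-armed bandits with graph information. arXiv:2108.01152.

[2] T. Kocák, A. Garivier. Best arm identification in spectral bandits. IJCAI, 2020.

[3] T. Kocák, R. Munos, B. Kveton, S. Agrawal, M. Valko. Spectral bandits. JMLR, 2020.

[4] R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.

[5] C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

[6] S. Shekhar, T. Javidi. Instance-dependent regret analysis of kernelized bandits. arXiv:2203.06297.

[7] R. Kleinberg, A. Slivkins, E. Upfal. Bandits and experts in metric spaces. JACM, 2019.

[8] É. de Montbrun, S. Gerchinovitz. Certified multi-fidelity zeroth-order optimization. SIAM/ASA J. Uncertainty Quantification, 2024.

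[9] M. Herbster. Exploiting cluster-structure to predict the labeling of a graph. ALT, 2008.

[10] V. L. Alev, N. Anari, L. C. Lau, S. Oveis Gharan. Graph clustering using effective resistance. ITCS, 2018.

[11] M. Kapralov, A. Mousavifar, C. Musco, C. Musco, N. Nouri. Faster spectral sparsification in dynamic streams. arXiv:1903.12165.

[12] A. Mądry, D. Straszak, J. Tarnawski. Fast generation of random spanning trees and the effective resistance metric. SODA, 2015.

[13] A. Jambulapati, S. Sachdeva, A. Sidford, K. Tian, Y. Zhao. Eulerian graph sparsification by effective resistance decomposition. arXiv:2408.10172.

[14] R. Peng, S. Sachdeva, P. Zhang, Y. Zhao. Nested effective resistance partitions and Eulerian sparsification. arXiv:2612.03239.

[15] H. W. Alt, L. A. Caffarelli. Existence and regularity for a minimum problem with free boundary. J. Reine Angew. Math., 1981.

[16] E. De Giorgi. Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. Mem. Accad. Sci. Torino, 1957.

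[17] R. Kannan, S. Vempala, A. Vetta. On clusterings: good, bad and spectral. JACM, 2004.

[18] N. Linial, M. Saks. Low diameter graph decompositions. Combinatorica, 1993.

[19] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[20] R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge, 2016.

[21] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

[22] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. JACM, 1999.

[23] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci., 1985.

# Appendix

Appendix A collects standard facts. Appendix B proves the cutting lemma, and Appendices C and D prove the partition theorem and its algorithmic form. Appendices E and F contain the bandit arguments.

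## A Supporting Results

We use the basic theory of electrical networks [20]. Resistance does not increase when edges are added or the target set grows. Composition with a 1-Lipschitz function does not increase energy.

**(F1) Chaining.** For $A,B\subseteq X$,
$$
R_X(v,A)\le R_X(v,B)+\max_{b\in B}R_X(b,A).
$$
To see this, assume without loss that $A\subseteq B$. Write a function $f$ vanishing on $A$ as $f_1+f_2$, where $f_1$ is an energy-minimizing extension of $f|_B$ with $|f_1|\le\max_B|f|$. Then $\mathcal E_X(f)=\mathcal E_X(f_1)+\mathcal E_X(f_2)$. Bound $f_1$ on $B$ and $f_2$ at $v$ by the definition of resistance, and apply Cauchy–Schwarz.

**(F2) Normalization.** Suppose $R(v,S)\le r$ for all $v$. Multiply the weights by $2r$, then cap them at $2n$. A unit current flow is an average of simple paths, so its squared edge values sum to at most $n$. By Thomson's principle, the cap adds at most $1/2$ to $R(v,S)$. All original resistances, in any induced subgraph, are at most $2r$ times the new ones. In Theorem 4.1 and Corollary 4.5 we may therefore assume
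$$
R(v,S)\le1\ \text{ for all }v,\qquad \bar c\le n^3. \tag{1}
$$

**(F3) Green matrices.** A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. The entries of this inverse do not increase if the diagonal is increased or one passes to a principal submatrix.

**(F4) Cheeger's inequality.** Let $M$ be a symmetric nonnegative matrix on $Q$ with row sums at most one. Write $M(Q_1,Q_2)$ for the sum of its entries over $Q_1\times Q_2$. If every bipartition has $M(Q_1,Q_2)\ge\gamma\min(|Q_1|,|Q_2|)$, then, with $\bar x$ the mean of $x$,
$$
\sum_{\{s,s'\}\subseteq Q}M(s,s')(x_s-x_{s'})^2\ge\frac{\gamma^2}2\sum_{s\in Q}(x_s-\bar x)^2 .
$$

## B The Cutting Lemma

**Proof of Lemma 4.4.** Add $\{h\le\alpha\}$ to $Z$. By the maximum principle, this lowers the hitting probability of $A$ by at most $\alpha$. Call the new set and function $Z$ and $h$ again. It now suffices to find a set $X$ with the stated resistance bound that contains $\{h\ge\alpha\}$ and avoids $Z\setminus A$.

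Set
$$
J=\lceil6\log_2N\rceil,\qquad \theta=\frac{\alpha}{2J},\qquad K=\frac{68}{\theta^2},\qquad \lambda=\frac{1}{rN^7}.
$$
Define a symmetric function $\psi$ on $[0,1]^2$ by setting, for $a\le b$,
$$
\psi(a,b)=\begin{cases}(b-a)^2,&b\le Ka,\\ (1-1/K)(b^2-Ka^2),&b>Ka.\end{cases}
$$
It is continuous, and direct calculation gives
$$
(1-1/K)(a-b)^2\le\psi(a,b)\le(a-b)^2. \tag{2}
$$
For $a>0$ and any $b$, we have $\partial_a\psi=2a(1-t)$, where $t$ is $b/a$ clipped to $[1/K,K]$. In particular, $|\partial_a\psi|\le2$.

Let $g$ minimize
$$
\sum_{\{u,v\}}c_{uv}\,\psi(g_u,g_v)+\lambda\,|\{g>0\}| \tag{3}
$$
over all $g\in[0,1]^V$ that agree with $h$ on $Z$. A minimizer exists by lower semicontinuity. Put $X=\{g>0\}$. This set contains $A$ and avoids $Z\setminus A$.

**Step 1: A weighted energy inequality.** We claim that every $f$ vanishing on $A$ satisfies
$$
\mathcal E(gf)\le16\sum_{\{u,v\}}c_{uv}m_{uv}(f_u-f_v)^2,\qquad m_{uv}=\min(g_ug_v,\,Kg_u^2,\,Kg_v^2). \tag{4}
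$$
Let $t_{uv}$ be $g_v/g_u$ clipped to $[1/K,K]$, with $0/0=1$. Then $t_{vu}=1/t_{uv}$. For $u\in X\setminus A$, slightly lowering $g_u$ cannot improve (3), so
$$
\sum_vc_{uv}(t_{uv}-1)\ge0. \tag{5}
$$
The function $F=gf$ is supported on $X\setminus A$. Multiply (5) by $F_u^2$, sum over $u$, and add $\mathcal E(F)$. This gives
$$
\mathcal E(F)\le\sum_{\{u,v\}}c_{uv}\frac{(t_{uv}F_u-F_v)^2}{t_{uv}}.
$$
Orient each edge so that $g_u\le g_v$. If $g_v\le Kg_u$, the fraction equals $m_{uv}(f_u-f_v)^2$. Otherwise $t_{uv}=K$ and $m_{uv}=Kg_u^2$, and
$$
|KF_u-F_v|\le Kg_u|f_u-f_v|+(g_v-g_u)|f_v|\le2Kg_u|f_u-f_v|+|F_u-F_v|.
$$
The fraction is then at most $8m_{uv}(f_u-f_v)^2+(2/K)(F_u-F_v)^2$. Since $K\ge4$, the last term can be absorbed on the left. This proves (4).

**Step 2: $X$ contains $\{h\ge\alpha\}$.** Put $z_j=(h-g-j\theta)_+$ for $j\ge0$. These functions vanish on $Z$. Fix $j\ge1$, and let $\mathcal E^j$ denote energy summed over the edges that touch $\{z_j>0\}$.

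The function $g+z_j=\max(g,h-j\theta)$ is admissible in (3). Since $h$ is harmonic off $Z$,
$$
\mathcal E^j(g)-\mathcal E^j(g+z_j)=\mathcal E(h-g)-\mathcal E(\min(h-g,j\theta))\ge\mathcal E(z_j).
$$
Minimality and (2) give $(1-1/K)\mathcal E^j(g)\le\mathcal E^j(g+z_j)+\lambda N$. Hence
$$
\mathcal E(z_j)\le\mathcal E^j(g)/K+\lambda N. \tag{6}
$$
The function $\chi=\min(z_{j-1}/\theta,1)$ equals one on $\{z_j>0\}$. On an edge with $\chi_u=1$,
$$
|g_u-g_v|\le|g_u\chi_u-g_v\chi_v|+|\chi_u-\chi_v|.
$$
Using (4) and $m_{uv}\le1$, we obtain $\mathcal E^j(g)\le34\,\mathcal E(\chi)\le34\,\mathcal E(z_{j-1})/\theta^2$. So (6) becomes
$$
\mathcal E(z_j)\le\tfrac12\mathcal E(z_{j-1})+\lambda N.
$$
Since $\mathcal E(z_0)\le\bar c$, every $v$ satisfies
$$
z_J(v)^2\le r\,\mathcal E(z_J)\le N^{-5}+2N^{-6}<\alpha^2/4.
$$
Therefore $h-g<\alpha$ everywhere, as required.

**Step 3: Resistance inside $X$.** Let $v\in X\setminus A$. Setting $g_v$ to zero saves $\lambda$ in (3) and costs at most $2\bar c\,g_v$. Thus $g_v\ge N^{-8}/2$.

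Let $B_v=A\cup\{g\ge2g_v\}$, and let $f$ vanish on $B_v$. An edge that contributes to the right side of (4) lies inside $X$ and has $m_{uw}\le4Kg_v^2$. Since $gf$ vanishes on $Z$,
$$
g_v^2f_v^2\le r\,\mathcal E(gf)\le64Kr\,g_v^2\,\mathcal E_X(f).
$$
Hence $R_X(v,B_v)\le64Kr$. The value of $g$ can double only $O(\log N)$ times. Repeated use of (F1) gives $R_X(v,A)\le CKr\log N\le Cr\alpha^{-2}\log^3N$. ∎

**Proof of Corollary 4.5.** Assume (1), and start with $V^b=S^b$. The walk from each unassigned vertex first meets $Z=V^0\cup V^1$ in one of the two sets with probability at least $1/2$. Choose a set that serves at least half of these vertices. Enlarge it by Lemma 4.4 with $\alpha=1/4$.

After $O(\ell)$ such rounds, all vertices are assigned. By (F1), each round adds at most $C\ell^3$ to the resistance bound. ∎

## C Proof of the Partition Theorem

Assume (1) throughout. We work with distinguished vertices called *roots*, which are initially the vertices of $S$.

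### C.1 Separated clusters containing most roots

For a vector-valued function, energy is summed over coordinates. We write $\mathbf e_i$ for the standard basis vectors.

**Lemma C.1.** *Let $\emptyset\ne T\subseteq U\subseteq V$ and $\rho\ge1$, with $R_U(v,T)\le\rho$ for all $v\in U$. There are disjoint sets $X_1,\dots,X_m\subseteq U$ and a map $\Phi:U\to\mathbb R^m$ with the following properties.*

1. *Each $X_i$ meets $T$, and at most $|T|/4$ vertices of $T$ lie outside $\bigcup_iX_i$.*
2. *Each $X_i$ has strong diameter at most $C\rho\,\ell^2\log^3(2n\rho)$.*
3. *The map $\Phi$ equals $\mathbf e_i$ on $X_i$ and is harmonic for $G[U]$ off $\bigcup_iX_i$. It satisfies $\|\Phi\|_2\le1$ pointwise and $\mathcal E_U(\Phi)\le C\ell^2|T|/\rho$.*

**Proof.** Let $L$ be the Laplacian of $G[U]$, and let $I_T$ be the diagonal indicator of $T$. The matrix $\rho L+I_T$ is positive definite. For $W\subseteq U$, let $M_W$ be the inverse of its principal submatrix on $W$, extended by zeros. For $x$ supported on $T$, put
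$$
\mathcal J_W(x)=\min_{f=0\text{ off }W}\Big\{\rho\,\mathcal E_U(f)+\sum_{s\in T}(f_s-x_s)^2\Big\}=\|x\|^2-x^\top M_Wx.
$$
The minimizer is $M_Wx$.

**Step 1: Splitting.** Let $\gamma=1/(64\ell)$. We maintain pairs $(W,Q)$, where the sets $W$ are disjoint and the sets $Q$ partition $T$. Start with $(U,T)$, for which $\mathcal J_U(\mathbf 1_T)=0$.

Suppose some $Q=Q_1\sqcup Q_2$ has $M_W(Q_1,Q_2)<\gamma\min(|Q_1|,|Q_2|)$. Let $W_1$ and $W_2$ be the sets where $M_W(\mathbf 1_{Q_1}-\mathbf 1_{Q_2})$ is positive and negative, respectively. Replace $(W,Q)$ by $(W_1,Q_1)$ and $(W_2,Q_2)$. The inequality $(a_+-b_+)^2+(a_--b_-)^2\le(a-b)^2$ gives
$$
\mathcal J_{W_1}(\mathbf 1_{Q_1})+\mathcal J_{W_2}(\mathbf 1_{Q_2})\le\mathcal J_W(\mathbf 1_{Q_1}-\mathbf 1_{Q_2})=\mathcal J_W(\mathbf 1_Q)+4M_W(Q_1,Q_2).
$$
Each root is on the smaller side at most $\ell$ times. When no split remains, the final pairs therefore satisfy
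$$
\sum_i\mathcal J_{W_i}(\mathbf 1_{Q_i})\le4\gamma\ell|T|=|T|/16. \tag{7}
$$
Let $f_i=M_{W_i}\mathbf 1_{Q_i}$. By (7), at most $|T|/4$ roots $s$ have $f_i(s)<1/2$ for the index $i$ with $s\in Q_i$. Discard every pair that contains only such roots.

**Step 2: Cutting.** Fix a remaining pair and drop its index. Attach to each $s\in T$ a new leaf by an edge of weight $1/\rho$. In this extension of $G[U]$, let $Z$ consist of the new leaves and $U\setminus W$. Let $A$ consist of the leaves attached to $Q$.

The hitting probability of $A$ is $f$, and every vertex has resistance at most $2\rho$ to $Z$ by (F1). Apply Lemma 4.4 with $\alpha=\gamma/4$, then delete the new leaves. We obtain a set $X\subseteq W$ with
$$
\{f\ge2\alpha\}\subseteq X\subseteq\{f>\alpha\},\qquad
\max_{v\in X}R_X(v,Q\cap X)\le C\rho\,\ell^2\log^3(2n\rho). \tag{8}
$$
This proves assertion 1.

**Step 3: Connecting the roots.** If $|Q|=1$, assertion 2 follows from (8). Otherwise each $s\in Q$ has $f_s\ge M_W(s,Q\setminus\{s\})\ge\gamma$, so $Q\subseteq X$.

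The function $(M_W-M_X)\mathbf 1_Q$ is annihilated by $\rho L+I_T$ on $X$ and is below $2\alpha$ off $X$. By the maximum principle, it is at most $2\alpha$ everywhere. Also, $M_W-M_X$ is entrywise nonnegative by (F3). Thus every bipartition of $Q$ satisfies
$$
M_X(Q_1,Q_2)\ge(\gamma/2)\min(|Q_1|,|Q_2|).
$$
Let $\widetilde M=(\rho L_{G[X]}+I_{T\cap X})^{-1}$, which exists by (8). By (F3), $\widetilde M\ge M_X$ entrywise. Its restriction to $T\cap X$ has row sums one. The variational formula for $\mathcal J$, applied to $G[X]$, now shows that every $x\in\mathbb R^X$ satisfies
$$
\sum_{\{s,s'\}\subseteq T\cap X}\widetilde M(s,s')(x_s-x_{s'})^2\le\rho\,\mathcal E_X(x).
$$
By (F4), $R_X(s,s')\le16\rho/\gamma^2$ for all $s,s'\in Q$. Together with (8) and (F1), this proves assertion 2.

**Step 4: Separation.** Let $\Phi_i(v)$ be the probability that the walk in $G[U]$ from $v$ reaches $\bigcup_jX_j$ and first does so in $X_i$. These coordinates are nonnegative and sum to at most one. The function $\min(f_i/\alpha,1)$ has the same values as $\Phi_i$ on $\bigcup_jX_j$. Dirichlet's principle and (7) give $\mathcal E_U(\Phi)\le|T|/(16\rho\alpha^2)$. ∎

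### C.2 Extra roots that localize the walk

**Lemma C.2.** *Let $Z_0\supseteq S\cup(V\setminus U)$. Suppose $\Phi:U\to\mathbb R^m$ satisfies $\|\Phi\|_2\le1$ and is harmonic for $G[U]$ off $Z_0$. For $\beta\in(0,1)$, there is a set $Y\subseteq V\setminus Z_0$ with $|Y|\le16\,\mathcal E_U(\Phi)/\beta$ and the following property.*

*For any $Z\supseteq Z_0\cup Y$ and $v\notin Z$, the first vertex $z\in Z$ visited by the walk in $G$ from $v$ satisfies*
$$
\mathbb E\big[\|\Phi(z)-\Phi(v)\|^2;\ z\in U\big]\le\beta.
$$

**Proof.** Put $\Gamma(u)=\sum_{w\in U}c_{uw}\|\Phi(w)-\Phi(u)\|^2$ on $U$, and $\Gamma=0$ elsewhere. Then $\|\Gamma\|_1=2\mathcal E_U(\Phi)$. For $Z\supseteq Z_0$, let $\mathsf G_Z$ be the inverse of the principal submatrix on $V\setminus Z$ of the Laplacian of $G$, extended by zeros.

Follow $\Phi$ along the walk until it meets $Z$, keeping the value unchanged on a step that leaves $U$. This process is a martingale in the unit ball. Its expected squared displacement is $(\mathsf G_Z\Gamma)(v)$. That quantity is therefore at most one, and it bounds the expectation in the lemma. By (F3), it does not increase as $Z$ grows.

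Adding a vertex $v$ to $Z$ subtracts $\mathsf G_Z(\cdot,v)\mathsf G_Z(v,\cdot)/\mathsf G_Z(v,v)$ from $\mathsf G_Z$. Since $\mathsf G_Z(v,v)=R(v,Z)\le1$, this lowers $\Gamma^\top\mathsf G_Z\Gamma$ by at least $(\mathsf G_Z\Gamma)(v)^2$.

Start from $Z_0$ and consider $b=1/2,1/4,\dots$ in turn. At stage $b$, add vertices with $\mathsf G_Z\Gamma>b$, one at a time, until none remains. At the start of the stage, $\Gamma^\top\mathsf G_Z\Gamma\le2b\|\Gamma\|_1$. So the stage adds at most $2\|\Gamma\|_1/b$ vertices. Stopping after the first $b\le\beta$ adds at most $8\|\Gamma\|_1/\beta$ vertices in total. ∎

### C.3 Assembling the partition

We may assume $\eta\ge1/(2n)$, since that value already gives at most $|S|$ parts. Set
$$
q=\lfloor\ell\rfloor+1,\qquad \alpha=\frac1{4q},\qquad \theta=\frac1{2q^3},\qquad \beta=\alpha\theta^2,\qquad \rho=\frac{C_1\ell^9}{\eta},
$$
with $C_1$ a sufficiently large absolute constant.

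At the start of generation $t$, the set $V$ is partitioned into the existing parts and a *remainder* $U_t$. The remainder contains a set $T_t$ of roots such that
$$
R_{U_t}(v,T_t)\le\rho\qquad\text{for all }v\in U_t. \tag{9}
$$
Every root created so far lies in a part or in $T_t$. Initially $U_1=V$ and $T_1=S$.

**Creating parts.** Apply Lemma C.1 to $(U_t,T_t)$. Its sets become the parts of generation $t$, and we call its map $\Phi^t$. Apply Lemma C.2 to $\Phi^t$, taking $Z_0$ to be the union of $T_t$ and all parts. The resulting set $Y_t$ of new roots satisfies
$$
|Y_t|\le C\ell^9|T_t|/\rho\le\eta|T_t|/2.
$$
Let $T_{t+1}$ consist of $Y_t$ and the roots of $T_t$ outside the new parts. Then $|T_{t+1}|\le|T_t|/2$, so there are at most $q-1$ generations.

**Assigning the other vertices.** Initialize $U_{t+1}=T_{t+1}$. Call a vertex *assigned* if it lies in a part or in $U_{t+1}$. The assigned vertices form at most $q$ classes: one for each generation and one for $U_{t+1}$. We enlarge these sets in rounds.

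In a round, let $Z$ be the set of assigned vertices. It contains all roots, so $R(v,Z)\le1$ everywhere. Say that a class *serves* an unassigned vertex if the walk from that vertex first meets $Z$ in this class with probability at least $1/q$. Choose a class that serves at least a $1/q$ fraction of the unassigned vertices.

For each set $A$ in this class, replace $A$ by the set given by Lemma 4.4, applied in $G$ with the same $Z$ and $\alpha$. Only unassigned vertices are added.

We prove by induction that the enlarged sets are disjoint and contain all served vertices. These properties limit each generation to $q^2$ rounds, because $ne^{-q}<1$. There are then at most $q^3$ rounds overall. We also maintain the following invariant.

> After $j$ rounds overall, the $i$-th part of generation $s$ lies in $\{v\in U_s:\|\Phi^s(v)-\mathbf e_i\|\le j\theta\}$.

If the chosen class is $U_{t+1}$, the claims are immediate. Suppose it is generation $s$, and that $j$ rounds have been completed. The set $Z$ contains $V\setminus U_s$, the parts of generation $s$, and $T_s\cup Y_s$. By Lemma C.2 and Markov's inequality, for every unassigned $v$,
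$$
\mathbb P_v\big(z\in U_s,\ \|\Phi^s(z)-\Phi^s(v)\|>\theta\big)\le\alpha. \tag{10}
$$
A vertex added to part $i$ hits that part with probability greater than $\alpha$. By (10), its $\Phi^s$-value is within $(j+1)\theta\le1/2$ of $\mathbf e_i$. This preserves the invariant. It also proves disjointness, because $\|\mathbf e_i-\mathbf e_{i'}\|=\sqrt2$ for $i\ne i'$.

Now let $v$ be served. With probability at least $1/q-\alpha\ge2\alpha$, its walk ends in a part $i$ of generation $s$ for which $\|\Phi^s(v)-\mathbf e_i\|\le(j+1)\theta$. Only one index $i$ can satisfy this inequality. Hence $v$ is added to that part, which completes the induction.

**Resistance and number of parts.** By Lemma 4.4 and (F1), a round adds at most $C\ell^5$ to the largest internal resistance from an enlarged set to its initial set. At the end of generation $t$, therefore, $R_{U_{t+1}}(v,T_{t+1})\le C\ell^7\le\rho$ on $U_{t+1}$. This restores (9). When $T_{t+1}$ is empty, the parts cover $V$ and we stop.

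Each part starts with strong diameter at most $C\rho\ell^5$ and gains at most $C\ell^8$ over all rounds. Its final strong diameter is at most $C\ell^{14}/\eta$. Each part contains a root, so the number of parts is at most
$$
|S|+\sum_t|Y_t|\le|S|+\frac\eta2\sum_t|T_t|\le(1+\eta)|S|.
$$
Undoing (F2) proves the first assertion of Theorem 4.1. ∎

## D Computing the Partition

Apart from two steps, the construction uses only comparisons and linear algebra. We replace those steps as follows, rounding parameters to rationals where necessary.

**Sparse cuts.** In Step 1 of Lemma C.1, use the polynomial-time $O(\log n)$-approximation to edge expansion [22]. Split whenever the cut it returns has ratio below $\gamma$. Then (7) is unchanged, and each final pair has expansion at least $\gamma'=\gamma/(C\ell)$.

Use $\gamma'$ in place of $\gamma$ in Steps 2–4. The diameter and energy bounds each grow by a factor $O(\ell^2)$. Taking $\rho=C_1\ell^{11}/\eta$ gives final diameter $C\ell^{18}/\eta$.

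**Minimizing (3).** Restrict $g$ to the multiples of $\xi=N^{-C_2}$, where $C_2$ is a large constant. Allow the following moves off $Z$:

- lower one coordinate by $\xi$;
- set one coordinate to zero;
- replace $g$ by $\max(g,h-j\theta)$, rounded to the grid, for some $j\le J$.

Perform a move as long as one improves (3) by at least $\xi^2/r$. The objective lies in $[0,2N/r]$, so there are polynomially many moves.

At termination, the second move gives $g_v\ge N^{-8}/4$ on $X$. Since $\partial_a\psi$ is $2K$-Lipschitz in $a$, the first move gives (5) with right side $-1/(4Nr)$. Because $\sum_vF_v^2\le Nr\,\mathcal E(F)$, inequality (4) holds with $32$ in place of $16$. The third move gives (6) with $2\lambda N$ in place of $\lambda N$.

After doubling $K$, Step 2 yields $z_J(v)^2\le N^{-5}+4N^{-6}<\alpha^2/4$. Step 3 changes only in its constants. This completes the proof of Theorem 4.1. ∎

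**Proof of Corollary 4.3.** Choose $k$ vertices by farthest-first traversal [23] in the metric $R$. Every vertex is within $r$ of a chosen one. Otherwise there would be $k+1$ vertices at pairwise resistance greater than $r$, and two of them would share a part. Apply Theorem 4.1 with the computed covering radius. ∎

## E Lower Bounds

We prove Theorems 5.1 and 6.1 together, and may assume $\mathbb E_\mu\tau<\infty$. Set $r=(11/\Lambda)^2$. Increasing $C_0$ makes $r\ell^{18}$ as small as needed.

Let $G'$ be the graph with weights
$$
c'_{uv}=c_{uv}\min(\bar\Delta_u,\bar\Delta_v)^2/\epsilon^2,
$$
and denote its energies and resistances by $\mathcal E'$ and $R'$. Since $\bar\Delta$ is a 1-Lipschitz function of $\mu$, we have $\mathcal E(\bar\Delta)\le\epsilon^2$. With $y=\ln\bar\Delta$, comparison edge by edge gives
$$
\mathcal E'(y)\le1,\qquad
\sqrt{\mathcal E(\bar\Delta f)}\le\epsilon\big(1+\sqrt{\mathcal E'(f)}\big)\quad\text{for }f\in[0,1]^V. \tag{11}
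$$

Let $N_u$ be the expected number of plays of $u$ under $\mu$. Suppose an event determined at stopping has probability at least $1/2$ under $\mu$ and at most $\delta$ under $\nu$. The change-of-measure inequality [21, Lemma 1] gives
$$
\sum_uN_u\frac{(\mu_u-\nu_u)^2}{2\sigma^2}\ge\mathrm{kl}(1/2,\delta)\ge\frac16\log\frac1\delta, \tag{12}
$$
where $\mathrm{kl}$ is binary relative entropy.

**Step 1: From correctness to an energy inequality.** Let $o_u$ be the probability under $\mu$ of returning $u$ if $\Delta_u\le\zeta$, and zero otherwise. Define
$$
\kappa_u=10\,o_u+\frac{75\,N_u\bar\Delta_u^2}{\sigma^2\log(1/\delta)},\qquad
B=\sum_u\frac{\kappa_u}{\bar\Delta_u^2}\le\frac{10}{\Delta_0^2}+\frac{75\,\mathbb E_\mu\tau}{\sigma^2\log(1/\delta)}.
$$
We claim that every $f\in[0,1]^V$ with $f_v=1$ for some $v$ satisfies
$$
r\,\mathcal E'(f)+\sum_u\kappa_uf_u^2\ge1. \tag{13}
$$
This is clear if $r\mathcal E'(f)\ge1$ or if $o$ gives mass at least $0.4$ to $\{f>1/2\}$.

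Otherwise, $\nu=\mu+5\bar\Delta f$ is $\Lambda\epsilon$-smooth by (11). Under $\mu$, with probability at least $1/2$, the output $a$ has $\Delta_a\le\zeta$ and $f_a\le1/2$. Such an arm has $\nu_a\le\mu^*+\frac52\Delta_0$, whereas $\nu_v\ge\mu^*+4\Delta_0$. It is therefore incorrect under $\nu$, and (12) yields (13).

**Step 2: Roots at each gap scale.** For $j\in\mathbb Z$, put $\chi_j=(1-\mathrm{dist}(y,[j,j+1]))_+$. Let $\kappa^j$ be the restriction of $\kappa$ to $\{\chi_j>0\}$, and define
$$
\mathcal Q(f)=r\,\mathcal E'(f)+\sum_u\kappa^j_uf_u^2.
$$
If $\lfloor y_v\rfloor=j$ and $f_v=1$, apply (13) to $\min(|f|,\chi_j)$. Since $\mathcal E'(\chi_j)\le1$ and $r\le1/2$, we get $\mathcal Q(f)\ge1/2$. By homogeneity,
$$
\mathcal Q(f)\ge f_v^2/2\qquad\text{for all }f,\text{ whenever }\lfloor y_v\rfloor=j. \tag{14}
$$
Start with $S_j=\emptyset$. Let $p\in[0,1]^V$ minimize $\mathcal Q$ subject to $p=1$ on $S_j$. While some $v$ with $\lfloor y_v\rfloor=j$ has $p_v<1/2$, add it to $S_j$ and recompute $p$.

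By orthogonality and (14), each addition raises the minimum by $\mathcal Q(p_{\rm new}-p)\ge1/8$. The minimum never exceeds $\mathcal Q(\mathbf 1)=\|\kappa^j\|_1$, so $|S_j|\le8\|\kappa^j\|_1$. Each vertex lies in at most three of the sets $\{\chi_j>0\}$, and $y<j+2$ on the $j$-th one. Thus
$$
\sum_je^{-2j}|S_j|\le CB. \tag{15}
$$
If $f$ vanishes on $S_j$, then $pf^2$ is $\mathcal Q$-orthogonal to $p$. Expanding gives the ground-state identity
$$
\mathcal Q(pf)=r\sum_{\{u,w\}}c'_{uw}p_up_w(f_u-f_w)^2\le r\,\mathcal E'(f).
$$
By (14), $R'(v,S_j)\le8r$ whenever $\lfloor y_v\rfloor=j$.

**Step 3: Separating the scales.** For $b\in\{0,1\}$, let $S^b$ be the union of the $S_j$ with $j\equiv b\pmod 2$. Corollary 4.5, applied to $G'$, gives $V=V^0\sqcup V^1$ with
$$
R'_{V^b}(v,S^b)\le r_1:=Cr\ell^4\le1/16\qquad\text{on }V^b.
$$
The distance from $y$ to $\bigcup_{j\equiv b}[j,j+1]$ vanishes on $S^b$ and has energy at most one. It is therefore at most $1/4$ on $V^b$. So $V^b$ is the disjoint union, over $j\equiv b$, of the sets
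$$
V_j=\{v\in V^b:\ j-\tfrac14\le y_v\le j+\tfrac54\}\ \supseteq\ S_j .
$$
Edges between two of these sets have $|y_u-y_v|\ge1/2$. Their total $G'$-weight is at most $4$ by (11).

Take $f:V_j\to[0,1]$ with $f_v=1$ and $f|_{S_j}=0$, and extend it by zero to $V^b$. Then $1\le r_1(\mathcal E'_{V_j}(f)+4)$. Consequently $R'_{V_j}(v,S_j)\le2r_1$ on $V_j$.

**Step 4: Choosing the subgraph.** Apply Theorem 4.1 to each nonempty $G'[V_j]$. It gives at most $2|S_j|$ parts, each of strong $G'$-diameter at most $Cr\ell^{18}\le e^{-3}$. Let $D$ retain exactly the edges of $G$ inside these parts.

For $i,u,v\in V_j$, we have $c'_{uv}\le e^3c_{uv}\bar\Delta_i^2/\epsilon^2$. The part containing $i$ therefore has strong $G$-diameter at most $\bar\Delta_i^2/\epsilon^2$. So only isolated arms of $D$ are competitive, and each part of $V_j$ contributes at most $Ce^{-2j}$ to Definition 2.1. By (15),
$$
\mathsf H_\epsilon(\mu)\le C\Big(\frac1{\Delta_0^2}+\frac{\mathbb E_\mu\tau}{\sigma^2\log(1/\delta)}\Big). \tag{16}
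$$
This proves Theorem 6.1.

**Step 5: Exact identification.** Let $\zeta=0$, and let $s=\mu^*-\Delta_0$ be the second largest mean. The vector $\nu=s-|\mu-s|$ is $\epsilon$-smooth. It differs from $\mu$ only at the best arm, which is lowered by $2\Delta_0$ and becomes incorrect. By (12), $\mathbb E_\mu\tau\ge\sigma^2\log(1/\delta)/(12\Delta_0^2)$. This absorbs the first term of (16) and proves Theorem 5.1. ∎

## F Sample Complexity Proofs

**Proof of Proposition 3.1.** By a union bound, with probability at least $1-\delta$, every sample mean in every phase $k$ is within $e_k$ of its expectation. Since $|\mu_i-\mu_j|\le\epsilon\sqrt{R(i,j)}$, all estimates then have error at most $2e_k$. A best arm survives, and every survivor has gap at most $8e_k$. This proves correctness.

On this event, if phase $k$ is run, every active arm has $\bar\Delta_i\le16e_k$. Let $D$ attain $\mathsf H_{16\epsilon}(\mu)$. If an active arm $i$ is not competitive, then every $j$ in its component satisfies
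$$
\epsilon^2R(i,j)\le\bar\Delta_i^2/256\le e_k^2.
$$
Each phase therefore chooses at most one non-competitive arm per component. Arm $i$ can be active only while $2^k\le16\sigma/\bar\Delta_i$. Summing the geometric costs, once per competitive arm and once per component, gives the bound. ∎

**Proof of Corollary 6.2.** For the upper bound, take one arm from each part of an optimal partition of strong diameter at most $\zeta^2/(4\epsilon^2)$. One of these $k$ arms has gap at most $\zeta/2$. With probability at least $1-\delta$, median elimination [19] returns an arm within $\zeta/2$ of the best of them, using $O(\sigma^2k\zeta^{-2}\log(1/\delta))$ plays.

For the lower bound, apply Theorem 6.1 to $\mu=0$, with $\epsilon/\Lambda$ in place of $\epsilon$. A component containing a non-competitive arm has strong diameter at most $2\Lambda^2\zeta^2/\epsilon^2$. Splitting every other component into singletons shows that $\zeta^2\mathsf H_{\epsilon/\Lambda}(0)\ge k(2\Lambda^2\zeta^2/\epsilon^2)$. ∎
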